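# Searching the continuous random energy model with a noisy map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Addario-Berry and Maillard showed that search algorithms for the continuous random energy model (CREM) are blocked at an explicit level $x_*$, which may lie below the maximum. Their algorithms see only the states they query. We ask what happens if the algorithm may also consult, at no cost, a *map*: a noisy copy of the entire landscape, with correlation $\rho$ to the true one.

For CREMs with a Riemann-integrable variance profile, we find the threshold for every $\rho$. Linearly many queries suffice below it, and exponentially many are needed above it. The map has no effect on the threshold up to a critical correlation $\rho_c$. This is positive when the profile is bounded away from zero, and equals $2\sqrt2/3$ for the covariance function $A(t)=t^2$. We deduce these results from a sharp communication threshold for a fixed number of computationally unbounded players who hold independent CREM summands of the landscape. We also give a variational formula for the level reachable with any exponential budget.

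## 1 Introduction

Let $\mathbb T_N$ be the binary tree of depth $N$, with root $\emptyset$ and generations $V_n=\{0,1\}^n$. We write $|v|$ for the generation of $v$, and $u\le v$ if $u$ is an ancestor of $v$, possibly $v$ itself.

A *profile* is a Riemann-integrable function $a:[0,1]\to[0,\infty)$. Set $A(t)=\int_0^ta$, and $A(I)=\int_Ia$ for an interval $I$. Put independent centred Gaussian increments on the edges, with variance $NA([\frac{n-1}N,\frac nN])$ between $V_{n-1}$ and $V_n$. Let $X_v$ be the sum of the increments from the root to $v$. We call $X$ the *CREM with profile $a$*. The task is to find a leaf $v\in V_N$ with $X_v$ large.

For an interval $I\subset[0,1]$, let $\hat a_I$ be the left derivative of the least concave majorant of $A|_I$, and put
$$
x_*(a,I)=\sqrt{2\log2}\int_I\sqrt a,\qquad x_s(a,I)=\sqrt{2\log2}\int_I\sqrt{\hat a_I}.
$$
We fix $a$ with $A(1)=1$, and write $x_*$ and $x_s$ when $I=[0,1]$. Bovier and Kurkova [4, Theorem 3.1] showed that
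$$
N^{-1}\max_{v\in V_N}X_v\to x_s\quad\text{in probability;}\tag{1.1}
$$
see also [1, Section 1.1]. Addario-Berry and Maillard [1] showed that a leaf with $X_v\ge xN$ can be found with $O(N)$ queries if $x<x_*$, and takes exponentially many if $x>x_*$. The two levels agree exactly when $A$ is concave.

Their lower bound uses that nothing is known about the unexplored part of the tree. How much knowledge does it take to break the barrier? Fix $\rho\in[0,1]$, let $X'$ be an independent copy of $X$, and define the *map*
$$
Y_v=\rho X_v+\sqrt{1-\rho^2}\,X'_v,\qquad v\in\mathbb T_N.
$$
An *algorithm with a map* queries nodes $v(1),v(2),\dots$ of $\mathbb T_N$. The node $v(n+1)$ is a measurable function of $X_{v(1)},\dots,X_{v(n)}$, an independent random seed, and the whole of $Y$. Only queries to $X$ are counted, so computation with $Y$ is free. Let $\tau_x$ be the first $n$ for which $v(n)\in V_N$ and $X_{v(n)}\ge xN$. Throughout, $\Pi$ ranges over the partitions of $[0,1]$ into finitely many intervals.

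**Theorem 1.1.** *Let*
$$
x_{\rm map}(\rho)=\sup_\Pi\sum_{I\in\Pi}\max\big\{x_*(a,I),\ \rho\,x_s(a,I)\big\}.
$$

1. *If $x<x_{\rm map}(\rho)$, then some algorithm with a map has $\tau_x=O(N)$ with high probability.*
2. *If $x>x_{\rm map}(\rho)$, then there is $\gamma>0$ such that, for large $N$, every algorithm with a map satisfies $\mathbb P(\tau_x\le q)\le qe^{-\gamma N}$ for all $q\ge1$.*

We prove a more general statement, in which several parties have global knowledge. Fix $k\ge1$ and profiles $a_0,\dots,a_k$ with sum $a$, and define $A_i$ from $a_i$ as above. Let
$$
X=X^0+X^1+\dots+X^k,
$$
where the $X^i$ are independent CREMs with profiles $a_i$. For $1\le i\le k$, player $i$ knows all of $X^i$. The summand $X^0$, which may vanish, can only be queried.

A *protocol* uses a public board, which initially holds an independent random seed. In each round, the contents of the board determine one of three actions.

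* A specified player $i$ appends a specified number $b\ge1$ of bits, which are measurable functions of $X^i$ and the board. This costs $b$.
* The values $X^0_v$, for $v$ in a specified nonempty set $S\subset\mathbb T_N$, are appended. This costs $|S|$.
* The protocol stops and outputs a specified leaf $v_{\rm out}$.

The *cost* of a protocol is the largest total cost of an execution.

**Theorem 1.2.** *Let*
$$
x_\dagger=\sup_\Pi\sum_{I\in\Pi}\max\big\{x_*(a,I),\ x_s(a_1,I),\dots,x_s(a_k,I)\big\}.\tag{1.2}
$$

1. *If $x<x_\dagger$, then some protocol of cost $O(N)$ has $X_{v_{\rm out}}\ge xN$ with high probability.*
2. *If $x>x_\dagger$, then there is $\gamma>0$ such that, for large $N$ and all $q\ge1$, every protocol of cost at most $q$ satisfies $\mathbb P(X_{v_{\rm out}}\ge xN)\le qe^{-\gamma N}$.*

To deduce Theorem 1.1, take $k=1$, $X^1=\rho Y$ and $X^0=X-\rho Y$. These are independent, with profiles $\rho^2a$ and $(1-\rho^2)a$, so $x_\dagger=x_{\rm map}(\rho)$. (If $\rho=0$, put $Y$ in the seed.) An algorithm with a map can run a protocol of cost $q$, and query its output, with at most $q+1$ queries. Conversely, the player can simulate $q$ steps of an algorithm by writing down each node to be queried, and finally the best leaf found. This costs at most $(2N+2)q$, and the extra factor is absorbed by decreasing $\gamma$.

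### 1.1 Discussion - how to understand $x_{\rm map}$

For $I=[t_0,t_1]$, rescaling [1, Proposition A.1], which builds on Mallein [13], gives
$$
x_s(a,I)=\sup\Big\{\int_I\sqrt{2ae}\ :\ e\ge0,\ \int_{t_0}^te\le(t-t_0)\log2\ \text{ for all }t\in I\Big\}.\tag{1.3}
$$
Branching supplies entropy at rate $\log2$, and a trajectory which spends it at rate $e$ climbs at speed $\sqrt{2ae}$. Greedy search spends entropy as it arrives, and gains $x_*(a,I)$. The best trajectory saves entropy for times when $a$ is large.

Heuristically, saving entropy means picking, among exponentially many nodes, one with an exceptional future. A map allows this for the summand $\rho Y$. But the exceptional future is essentially a single path, so a search which follows it has no choices left with which to respond to queries. Theorem 1.1 shows that no compromise is profitable. It is optimal to divide the generations into intervals, and on each one either to ignore the map or to follow it blindly.

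This produces a phase transition in $\rho$:
$$
x_{\rm map}(\rho)=x_*\quad\Longleftrightarrow\quad\rho\le\rho_c:=\inf_{I:\,A(I)>0}\frac{x_*(a,I)}{x_s(a,I)}.\tag{1.4}
$$
The critical correlation can be large. If $\sup a\le4\inf a$, then $\rho_c\ge2\sqrt2/3$. *For such profiles, a complete map with correlation $0.94$ does not move the threshold at all.* For $A(t)=t^p$ with $p\ge1$, we have
$$
\rho_c=\frac{2\sqrt p}{p+1},\qquad x_{\rm map}(\rho)=\max\{x_*,\rho x_s\}.\tag{1.5}
$$
For other profiles, alternating between the two methods can beat both. If $A$ is not concave, then $x_{\rm map}(\rho)<x_s$ for every $\rho<1$, so any fixed amount of noise keeps the ground state hard. These assertions are proved in Appendix A.

Finally, suppose that $k$ players share the whole landscape equally, so that $a_0=0$ and $a_i=a/k$. Then $x_\dagger=x_{\rm map}(k^{-1/2})$, which one player could reach alone by querying the other shares. For $A(t)=t^p$ with $1\le p\le3+2\sqrt2$, two such players are already held to $x_*$.

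### 1.2 Discussion - queries, predictions, and communication

Work following [1] has treated sampling from the Gibbs measure [9, 10] and the performance of beam search near $x_*$ [12]. It concerns algorithms which learn about the landscape only by querying it. For mean-field spin glasses, Huang and Sellke [11] prove sharp hardness for algorithms which see all of the disorder but depend on it in a Lipschitz way. Our players may use their data in any way. The study of algorithms with predictions [14] asks how far unreliable side information can move a barrier; see [6] for Max-Cut with a noisy copy of the solution. We know of no earlier threshold for the CREM with side information or with distributed disorder.

Splitting an objective into summands is standard in communication complexity; see for instance [2]. The closest lower bounds to ours concern finding a common element of independent random sets [3, 15], and the search problem of Göös, Gur, Jain and Li [7]. We borrow two ideas from this literature:

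* After each message, one discloses a few coordinates so that the rest look almost untouched. This is the density-restoring partition of Göös, Pitassi and Watson [8], as used in [7, 15].
* When one player first singles out a candidate, the other players' data on it are still random [7].

We prove a Gaussian version suited to paths in a tree. The main additional step is to cut the output path according to who first singled out each part of it. This gives entropy constraints which are exactly those a protocol can attain.

**Overview.** Sections 2 and 3 prove the two parts of Theorem 1.2. Section 4 finds the threshold for a budget $e^{\gamma N}$, and shows that a map with $\rho^2\le\inf a/\sup a$ leaves it unchanged for every $\gamma>0$. Section 5 lists open questions.

## 2 Existence of a linear-cost protocol for $x<x_\dagger$

The protocol crosses the intervals of a partition one after another.

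**Lemma 2.1.** *Fix $I=[t,t']$ with $t<t'$, fix $\varepsilon>0$, and let $y$ be one of $x_*(a,I),x_s(a_1,I),\dots,x_s(a_k,I)$. Given $u\in V_{\lfloor tN\rfloor}$, the players can select, at cost $O(N)$, a descendant $w\in V_{\lfloor t'N\rfloor}$ such that $X_w-X_u\ge(y-\varepsilon)N$ with high probability. The selection depends only on the increments below $u$ up to generation $\lfloor t'N\rfloor$.*

*Proof of the first part of Theorem 1.2.* Choose $\Pi$ whose sum in (1.2) exceeds $x$. Apply the lemma to its intervals in order, with the largest $y$ and a small $\varepsilon$. Each starting node is independent of the increments in later generations, so each application succeeds with high probability. ∎

*Proof of Lemma 2.1.* Suppose first that $y=x_s(a_i,I)$. Player $i$ writes down the descendant which maximizes $X^i$. The other summands contribute a centred Gaussian of variance at most $N$.

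Since $A_i$ is Lipschitz, the covariances of $(X^i_w-X^i_u)_w$ are uniformly within $O(1)$ of those of the CREM of depth $\lfloor t'N\rfloor-\lfloor tN\rfloor$ with profile $r\mapsto a_i(t+r|I|)$. If the covariances of two centred Gaussian vectors in $\mathbb R^n$ differ by at most $\Delta$, then their expected maxima differ by at most $2\sqrt{\Delta\log n}$ [5]. Here this is $O(\sqrt N)$. Both maxima have variance $O(N)$ by the Gaussian Poincaré inequality, so the claim follows from (1.1).

For $y=x_*(a,I)$, we run the block-greedy algorithm of [1] with rounded values. Fix $M$. By truncating and rounding, choose a function $\phi$ with finitely many values such that $\mathbb E|\phi(G)-G|\le2^{-M}/k$ for all centred Gaussians $G$ of variance at most $M\sup a$.

Consider the $2^M$ descendants $M$ generations below the current node. The increments of $X^0$ to these nodes are queried, and each player announces $\phi$ of her own increments. The search moves to a descendant with the largest reported sum. This is repeated while at least $M$ generations remain, and the last few are crossed by going left. The total cost is $O(N)$.

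In each block, rounding loses at most twice the sum of all the absolute rounding errors, hence at most $2$ in expectation. Let $m_M$ be the expected maximum at depth $M$ for standard Gaussian increments. Then $m_M/M\to\sqrt{2\log2}$, by (1.1) and the variance bound. By the Sudakov–Fernique inequality, a block corresponding to an interval $J$ has expected gain at least $m_M\inf_J\sqrt a-2$. The expected total gain is therefore at least
$$
N\Big(\frac{m_M}M\int_I\sqrt a-\frac2M-o(1)\Big).
$$
The gains are independent and have bounded second moments. Take $M$ large and apply Chebyshev's inequality. ∎

## 3 Exponential hardness for $x>x_\dagger$

We first describe how a protocol can spend entropy. A *schedule* consists of integrable functions $e_0,\dots,e_k\ge0$ on $[0,1]$, times $0=t_0<\dots<t_m=1$, and labels $i_1,\dots,i_m\in\{1,\dots,k\}$. Think of player $i_j$ as proposing the part of the path between $t_{j-1}$ and $t_j$. Put
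$$
E(t,t')=\int_t^{t'}\Big(\sum_{i=0}^ke_i-\log2\Big),\qquad d_j=\sum_{i\ne i_j}\int_{t_{j-1}}^{t_j}e_i.
$$
Sums over $i\ne i_j$ always include $i=0$. The schedule is *admissible* if $E(0,t)\le0$ for all $t$. Its *value* and *price* are, respectively,
$$
\sum_{i=0}^k\int_0^1\sqrt{2a_ie_i}\qquad\text{and}\qquad\max_{1\le j\le m}\ \max_{t\ge t_j}\ \big(d_j+E(t_j,t)\big).
$$
The price is the exponential rate of the number of proposals needed for one of them to suit the other summands and have the required future. Let $\bar x(\gamma)$ be the supremum of the values of admissible schedules of price at most $\gamma$.

**Lemma 3.1.** *The function $\bar x$ is continuous on $(0,\infty)$, and $\lim_{\gamma\downarrow0}\bar x(\gamma)\le x_\dagger$.*

Now fix an integer $Q\ge1$ and a number $\lambda\ge1/Q$. All paths below run from a node to one of its descendants. For a path $P$, let $\xi_i(P)$ be the increment of $X^i$ along $P$ divided by its standard deviation, or $0$ if that deviation vanishes. For $u\le w$, put
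$$
H_i(u,w)=\max\ \frac12\sum_l\xi_i(P_l)^2.
$$
The maximum is over families of at most $3Q$ edge-disjoint subpaths $P_l$ of the path from $u$ to $w$. Extending the path at either end cannot decrease $H_i$.

Call a leaf $v$ *tame* if
$$
\sum_{i=0}^kH_i(\emptyset,w)\le|w|\log2+N/Q\qquad\text{for all }w\le v,\tag{3.1}
$$
and there are nodes $\emptyset=u_0<\dots<u_m=v$ and labels $i_j\in\{1,\dots,k\}$ such that
$$
H_{i_j}(u_j,w)+\sum_{i\ne i_j}H_i(u_{j-1},w)\le(|w|-|u_j|)\log2+\lambda N\tag{3.2}
$$
whenever $1\le j\le m$ and $u_j\le w\le v$.

**Lemma 3.2.** *If $N\ge Q$, then every tame leaf satisfies $X_v/N\le\bar x(\lambda+3/Q)+\sqrt{6/Q}$.*

The next lemma is the only one which involves the protocol.

**Lemma 3.3.** *There is $C=C(k,Q,\lambda)$ such that, for all $N\ge2$, all $q\ge1$ and every protocol of cost at most $q$,*
$$
\mathbb P(v_{\rm out}\text{ is not tame})\le N^C\big(e^{-N/Q}+qe^{-\lambda N}\big).
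$$

*Proof of the second part of Theorem 1.2.* By Lemma 3.1, we can choose $Q$ with $\bar x(4/Q)+\sqrt{6/Q}<x$. Take $\lambda=1/Q$. By Lemma 3.2, a leaf with $X_v\ge xN$ is not tame. Lemma 3.3 bounds the probability of outputting one by $2qN^Ce^{-N/Q}$, so $\gamma=1/(2Q)$ works. ∎

### 3.1 Proof of Lemma 3.3

By conditioning on the seed, we may assume that the protocol is deterministic. We treat the output as a last round which queries $v_{\rm out}$. The cost, and hence the number of rounds, is then at most $q+1$. Write each edge increment of $X^i$ as its standard deviation times a standard Gaussian, and let $g^i$ be the vector of these independent Gaussians. Let $\mu$ denote standard Gaussian measure in any dimension.

**Step 1: an observer.** We follow an observer who sees the board and some extra information, which the players ignore. Everything he learns arrives in *disclosures*, each chosen on the basis of the earlier ones. A disclosure reveals either a finitely-valued function of one vector $g^i$, or some coordinates of one vector $g^i$. The following then holds at all times.

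> Given the disclosures so far, $g^0,\dots,g^k$ are independent. The undisclosed coordinates of $g^i$ have law $\mu(\,\cdot\mid R_i)$, for a set $R_i$ of positive measure. A disclosure about $g^i$ does not change the conditional laws of the other vectors.

This follows by induction. Initially each $R_i$ is the whole space. A disclosure of the first kind replaces $R_i$ by one part of a finite partition. For one of the second kind, let $R_i^z$ be the section of $R_i$ obtained by fixing the disclosed coordinates to be $z$. By Fubini's theorem, these coordinates have density
$$
f(z)=\mu(R_i^z)/\mu(R_i)\tag{3.3}
$$
with respect to $\mu$, and disclosing them replaces $R_i$ by $R_i^z$.

**Step 2: the extra information.** The observer maintains a subtree $\mathcal T$, initially $\{\emptyset\}$, which contains every edge on which a coordinate has been disclosed. A path is *free* if none of its edges is in $\mathcal T$. Put $h_0=\lceil(1+\lambda)N\rceil$. Call an index $i$ *quiet* if
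$$
\mathbb P\big(H_i(u,w)\ge h\mid\text{disclosures so far}\big)\le e^2\,\mathbb P\big(H_i(u,w)\ge h\big)\tag{3.4}
$$
for every free path from $u$ to $w$ and every $h\in\{1,\dots,h_0\}$. Rounds are processed as follows.

* In a query round, add the queried nodes and their ancestors to $\mathcal T$. Then disclose $g^0$ on all of $\mathcal T$, which determines the answers.
* When player $i$ speaks, disclose her message. Then, as long as $i$ is not quiet, take the first triple $(u,w,h)$ violating (3.4), in some fixed order. *Test* it by disclosing whether $H_i(u,w)\ge h$. If so, call the test a *hit*, disclose $g^i$ on the path from $u$ to $w$, and add $w$ and its ancestors to $\mathcal T$.

After a miss the tested event has conditional probability zero, and after a hit the path is no longer free. So no triple is tested twice, and the total number of steps is bounded.

Let $\mathcal T_n$ and $\mathscr G_n$ be the tree and the information after round $n$. At the end of each round every index is quiet. The speaker is quiet by construction. For the other players, the conditional law is unchanged and no new path has become free. The index $0$ is quiet because $R_0$ is always the whole space.

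**Step 3: the tree stays small.** Consider
$$
D=\sum_i\log\frac1{\mu(R_i)}\ge0,
$$
which starts at $0$. A query round does not change $D$. The conditional expected increase due to a $b$-bit message is the entropy of that message, which is at most $b\log2$.

Now consider a test, together with the disclosure that follows a hit. Let $f$ be the density (3.3) of the coordinates on the tested path, and let $B$ be the set of their values for which $H_i(u,w)\ge h$. The probability of a hit is $p=\int_Bf\,d\mu>e^2\mu(B)$. A miss changes $D$ by $-\log(1-p)$, and a hit with value $z$ changes it by $-\log f(z)$. By Jensen's inequality, the expected change is
$$
-(1-p)\log(1-p)-\int_Bf\log f\,d\mu\ \le\ p-p\log\frac p{\mu(B)}\ \le\ -p.
$$
Thus $D+\#\{\text{hits}\}-\#\{\text{bits}\}\log2$ is a supermartingale, bounded from below. In particular, the expected number of hits is at most the expected number of bits. Each hit and each queried node adds at most $N$ nodes to $\mathcal T$, so the final tree satisfies
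$$
\mathbb E|\mathcal T\setminus\{\emptyset\}|\le N(q+1).\tag{3.5}
$$

**Step 4: a tail bound.** Choose one path for each index $i$, and abbreviate the corresponding variables to $H_0,\dots,H_k$. Let $\mathbb P'$ be a law under which they are independent and satisfy $\mathbb P'(H_i\ge h)\le e^2\mathbb P(H_i\ge h)$ for $h=1,\dots,h_0$. We claim that, with $C'=C'(k,Q,\lambda)$,
$$
\mathbb P'\Big(\sum_iH_i>h\Big)\le N^{C'}e^{-h}\qquad\text{for all real }h\in[0,h_0].\tag{3.6}
$$

Put $\theta=1-1/N$. The maximum defining $H_i$ is over at most $(N+1)^{6Q}$ families, and $\mathbb Ee^{\theta\xi^2/2}=\sqrt N$ for a standard Gaussian $\xi$. Hence $\mathbb Ee^{\theta H_i}\le(N+1)^{8Q}$. For $Z_i=\min(\lfloor H_i\rfloor,h_0)$, summation by parts gives
$$
\mathbb E'e^{\theta Z_i}\le e^2\,\mathbb Ee^{\theta Z_i}\le e^2(N+1)^{8Q}.
$$
If $\sum_iH_i>h$, then $\sum_iZ_i\ge h-k-1$. Since $\theta h\ge h-2-\lambda$, Markov's inequality gives (3.6).

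**Step 5: conclusion.** Apply (3.6) with $\mathbb P'=\mathbb P$ and sum over $w\in\mathbb T_N$. This shows that (3.1) holds for all leaves, except with probability at most $(N+1)N^{C'}e^{-N/Q}$.

Let $\pi_n(w)$ be the last ancestor of $w$ in $\mathcal T_n$. Let $\iota_n$ be the speaker in round $n$, with $\iota_n=1$ in a query round. For $n\ge1$, call a node $u\in\mathcal T_n\setminus\mathcal T_{n-1}$ *bad* if some $w$ with $\pi_n(w)=u$ satisfies
$$
H_{\iota_n}(u,w)+\sum_{i\ne\iota_n}H_i\big(\pi_{n-1}(u),w\big)>(|w|-|u|)\log2+\lambda N.
$$
The path from $u$ to $w$ is free after round $n$. The path from $\pi_{n-1}(u)$ to $w$ is free after round $n-1$. We can therefore use (3.6), as follows.

* In a query round, $\mathcal T_n$ is determined by $\mathscr G_{n-1}$. Both paths are free after round $n-1$, so (3.6) applies conditionally on $\mathscr G_{n-1}$.
* In a message round, condition on $\mathscr G_n$. The speaker is quiet after round $n$. The other indices were quiet after round $n-1$, and their conditional laws have not changed since. So (3.6) applies again.

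In both cases, summing over $w$ shows that $u$ is bad with conditional probability at most $(N+1)N^{C'}e^{-\lambda N}$. By (3.5), the expected number of bad nodes is at most $N(q+1)(N+1)N^{C'}e^{-\lambda N}$.

Suppose there is no bad node. List the distinct nodes among $\pi_0(v_{\rm out}),\pi_1(v_{\rm out}),\dots$ as $\emptyset=u_0<\dots<u_m=v_{\rm out}$. If $u_j$ first appears in round $n\ge1$, then $u_j\in\mathcal T_n\setminus\mathcal T_{n-1}$ and $\pi_{n-1}(u_j)=u_{j-1}$. Moreover, $\pi_n(w)=u_j$ for all $u_j\le w\le v_{\rm out}$. Hence (3.2) holds with $i_j=\iota_n$. ∎

### 3.2 Proofs of Lemmas 3.1 and 3.2

Both proofs use two elementary facts. The first is the Cauchy–Schwarz inequality: for a set $S$ of indices and an interval $I$,
$$
\sum_{i\in S}\int_I\sqrt{2a_ie_i}\le\Big(2A(I)\sum_{i\in S}\int_Ie_i\Big)^{1/2}.\tag{3.7}
$$

For the second, call the intervals $[\frac{l-1}Q,\frac lQ]$ *cells*. To *thin* a finite subset of $[0,1]$ containing $0$ and $1$, keep only its smallest and largest point in each cell. The kept points cut $[0,1]$ into fewer than $2Q$ intervals. Each of these either joins consecutive points of the original set or lies in one cell. Indeed, a discarded point has kept points of its own cell on both sides.

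*Proof of Lemma 3.1.* Multiply all the $e_i$ by $\theta\in(0,1)$. This preserves admissibility, multiplies the value by $\sqrt\theta$, and multiplies the price by at most $\theta$. Hence $\sqrt\theta\,\bar x(\gamma)\le\bar x(\theta\gamma)\le\bar x(\gamma)$. Since $\bar x\le\sqrt{2\log2}$ by (3.7), continuity follows.

Take an admissible schedule of price at most $\gamma$. Then $d_j\le\gamma$ for $j\ge1$, and $E(t_j,t)\le\gamma$ for $j\ge0$ and $t\ge t_j$. Fix any $Q$, thin the set of times $t_j$, and let $I$ be one of the resulting intervals.

If $I$ lies in a cell, then by (3.7) its contribution to the value is at most
$$
\sqrt{2A(I)(|I|\log2+\gamma)}\le\sqrt{2\log2}\,|I|\sup_I\sqrt a+\sqrt{2\gamma}.
$$
Otherwise $I=[t_{j-1},t_j]$ for some $j$. The indices $i\ne i_j$ then contribute at most $\sqrt{2\gamma}$. The remaining index satisfies
$$
\int_{t_{j-1}}^te_{i_j}\le(t-t_{j-1})\log2+\gamma\qquad(t\in I).
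$$
Set $e_{i_j}$ to zero from $t_{j-1}$ until this integral reaches $\gamma$, or on all of $I$ if it never does. This loses at most $\sqrt{2\gamma}$, and what remains satisfies the constraint in (1.3). So $I$ contributes at most $x_s(a_{i_j},I)+2\sqrt{2\gamma}$.

Let $\omega_Q$ be the difference between the upper and lower Riemann sums of $\sqrt a$ over the cells. Summing over $I$ gives
$$
\bar x(\gamma)\le x_\dagger+\sqrt{2\log2}\,\omega_Q+4Q\sqrt{2\gamma}.
$$
Let $\gamma\downarrow0$ and then $Q\to\infty$. ∎

*Proof of Lemma 3.2.* We build a schedule from $v$. Its times $t_l$ are obtained by thinning the points $|u_j|/N$. Cut $[0,1]$ at these times and at the points $\lfloor rN/Q\rfloor/N$, for $1\le r<Q$. This gives at most $3Q$ pieces, each of length at most $2/Q$.

A piece $J$ corresponds to a subpath $P$ of the path to $v$. On $J$, set
$$
e_i=\frac{\xi_i(P)^2}{2N}\cdot\frac{a_i}{A_i(J)},
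$$
or $e_i=0$ if $A_i(J)=0$. Then $N\int_Je_i=\xi_i(P)^2/2$, and $N\int_J\sqrt{2a_ie_i}$ is the absolute increment of $X^i$ along $P$. So the value is at least $X_v/N$.

Given $t\in[0,1]$, let $w\le v$ correspond to the first endpoint of a piece at or after $t$. Then $|w|/N\le t+2/Q$, and (3.1) gives $E(0,t)\le3/Q$. To bound the price, let $t\ge t_l$ and consider two cases.

* If $[t_{l-1},t_l]$ corresponds to consecutive nodes $u_{j-1},u_j$, give it the label $i_j$. Then (3.2) yields $d_l+E(t_l,t)\le\lambda+(2\log2)/Q$.
* Otherwise it has length at most $1/Q$, and we give it any label. Let $u_j$ correspond to $t_{l-1}$. By (3.2) and the monotonicity of $H_i$, or by (3.1) if $j=0$, we have $\sum_iH_i(u_j,w)\le(|w|-|u_j|)\log2+\lambda N$. Hence
$$
d_l+E(t_l,t)\le E(t_{l-1},t)+\frac{\log2}Q\le\lambda+\frac{3\log2}Q.
$$

Finally, set all the $e_i$ to zero until $\int_0^t\sum_ie_i$ reaches $3/Q$, or everywhere if it never does. The schedule becomes admissible, and its price is at most $\lambda+3/Q$. By (3.7), its value drops by at most $\sqrt{6/Q}$. ∎

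## 4 A larger budget

Schedules also describe exactly what can be done at exponential cost.

**Theorem 4.1.** *In the setting of Theorem 1.2, fix $\gamma>0$.*

1. *If $x<\bar x(\gamma)$, then some protocol of cost at most $e^{\gamma N}$ has $X_{v_{\rm out}}\ge xN$ with high probability.*
2. *If $x>\bar x(\gamma)$, then this probability is exponentially small in $N$, uniformly over such protocols.*

Since $\bar x$ is continuous, the reduction after Theorem 1.2 shows that the same holds for algorithms with a map which make $e^{\gamma N}$ queries.

**Corollary 4.2.** *Suppose that $\sup a_i\le\inf a$ for $1\le i\le k$. For a map, this means $\rho^2\le\inf a/\sup a$. Then, for every $\gamma>0$,*
$$
\bar x(\gamma)=\sup\Big\{\int_0^1\sqrt{2ae}\ :\ e\ge0,\ -\gamma\le\int_0^t(e-\log2)\le0\ \text{ for all }t\Big\}.\tag{4.1}
$$

The hypothesis always holds when $\rho=0$. So a map which satisfies it leaves the threshold unchanged at every exponential budget. For positive $a$, the right-hand side of (4.1) is the variational problem which Mallein suggested for ordinary queries [1, Section 5, Question 2].

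*Proof of Theorem 4.1.* For the second part, choose $Q$ with $\bar x(\gamma+4/Q)+\sqrt{6/Q}<x$, and apply Lemmas 3.2 and 3.3 with $\lambda=\gamma+1/Q$.

For the first part, the players keep a pool of candidates, as in beam search [12]. Take an admissible schedule of price at most $\gamma$ and value greater than $x$, with $e_i=0$ wherever $a_i=0$. Multiply the $e_i$ by a constant slightly less than $1$, and set them to zero on $[0,\delta]$ for a small $\delta\in(0,t_1)$. For some $c>0$, the new schedule has
$$
\text{value}>x+2\sqrt\delta,\qquad\text{price}\le\gamma-2c,\qquad E(0,t)\le-c\quad(t\ge\delta).
$$

Put
$$
p(t)=-E(0,t)-\sum_{j\ge1:\ t_j\le t}s_j,
$$
where, successively, $s_j$ is the least nonnegative number for which $p(t_j)+d_j\le\gamma-c$. Then $p(t)\ge c$ for all $t\ge\delta$. This is clear if all the $s_j$ in the sum vanish. Otherwise, take the last $j$ in the sum with $s_j>0$, and note that $p(t)=\gamma-c-d_j-E(t_j,t)\ge c$.

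Using the seed, mark each node of generation $\lfloor t_jN\rfloor$, for $j\ge1$, independently with probability $e^{-s_jN}$. Choose points $\delta=r_0<\dots<r_n=1$ which include $t_1,\dots,t_m$ and have gaps at most $c$. A *link* is a path from generation $\lfloor r_{l-1}N\rfloor$ to generation $\lfloor r_lN\rfloor$. Writing $J=[r_{l-1},r_l]$, call it *$i$-good* if its $X^i$-increment is at least $N(2A_i(J)\int_Je_i)^{1/2}$. This has probability $\exp(-N\int_Je_i+o(N))$.

A node of generation $\lfloor r_lN\rfloor$ *survives* if all links above it are good for every $i$, and all its ancestors in the generations $\lfloor t_jN\rfloor$, $j\ge1$, are marked. The numbers $W_l$ of survivors form a Galton–Watson process in a varying environment, with $W_0=2^{\lfloor\delta N\rfloor}$ and $\mathbb EW_l=e^{(p(r_l)+o(1))N}$. Offspring numbers are at most $2^{cN+1}$, so their variances are at most $2^{cN+1}$ times their means. Therefore
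$$
\frac{\operatorname{Var}W_n}{(\mathbb EW_n)^2}\le\sum_{l=1}^n\frac{2^{cN+1}}{\mathbb EW_l}\longrightarrow0,
$$
and some leaf survives with high probability. By Cauchy–Schwarz, the links of a surviving leaf gain at least $N$ times the value of the schedule. A union bound shows that, with high probability, $X\ge-2\sqrt\delta N$ throughout generation $\lfloor\delta N\rfloor$. In that case every surviving leaf has $X_v\ge xN$.

The players find the survivors in $m$ stages. At stage $j$, player $i_j$ lists the marked nodes of generation $\lfloor t_jN\rfloor$ which descend, through $i_j$-good links, from a survivor of the previous stage. (For $j=1$, she starts from all of generation $\lfloor\delta N\rfloor$.) The other players, and queries to $X^0$, then establish which listed nodes survive. The list has expected length
$$
e^{(p(t_j)+d_j+o(1))N}\le e^{(\gamma-c+o(1))N}.
$$
Announcing its length costs $O(N)$, as does processing each entry. Abort if the total cost would exceed $e^{\gamma N}$. By Markov's inequality, this happens with probability $o(1)$. ∎

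*Proof of Corollary 4.2.* Given $e$ as in (4.1), put $e_i=ea_i/a$, with $0/0=0$. With any labels and increasingly fine times, these schedules are admissible, have value $\int\sqrt{2ae}$, and have price at most $\gamma+o(1)$. The continuity of $\bar x$ gives one inequality.

Conversely, take an admissible schedule of price at most $\gamma$, and put $\kappa=\sqrt{\inf a/(2\log2)}$. On each $[t_{j-1},t_j]$, replace $e_{i_j}$ by $\min(e_{i_j},\log2)$, and let $F$ be the total mass removed. For $i\ge1$, the derivative of $z\mapsto\sqrt{2a_iz}$ is at most $\kappa$ when $z\ge\log2$. So the value drops by at most $\kappa F$.

Let $e^\flat$ be the sum of the new functions, and define $E^\flat$ accordingly. The new value is at most $\int\sqrt{2ae^\flat}$. We have $E^\flat(0,t)\le0$ for all $t$, and $E^\flat(0,1)\le-F$. Also, for $t\in[t_{j-1},t_j]$ and $t'\ge t$,
$$
E^\flat(t,t')\le d_j+E\big(t_j,\max(t',t_j)\big)\le\gamma.
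$$
The function $G(t)=\max_{t'\ge t}E^\flat(0,t')$ is absolutely continuous and nonincreasing, with $G(0)=0$ and $G(1)\le-F$. Set $e=e^\flat-G'$. Then
$$
\int_0^t(e-\log2)=E^\flat(0,t)-G(t)\in[-\gamma,0].
$$
Where this expression is negative, $G$ is locally constant and $e=e^\flat$. Almost everywhere on the set where it vanishes, $e=\log2$. We have thus added mass at least $F$, all at places where $e^\flat\le e=\log2$. The derivative of $z\mapsto\sqrt{2az}$ is at least $\kappa$ when $z\le\log2$, so the loss $\kappa F$ is recovered. ∎

## 5 Open questions

1. Suppose that each of several players holds her own noisy map of the same landscape. What is the communication threshold? The players' data are now correlated, so the product structure in Step 1 of Section 3.1 is lost.

2. For $0<\rho\le\rho_c$, the map does not change the leading order of what can be found. Does it change the second-order term, which Legrand and Maillard [12] computed for beam search?

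3. Is $x_\dagger$ still the threshold if the players exchange quantum messages?

## Appendix A: The critical correlation

**Proposition A.1.**

1. *The equivalence (1.4) holds, and $x_{\rm map}(\rho)\le(1-\rho)x_*+\rho x_s$.*
2. *If $0<\alpha\le a\le\beta$, then $\rho_c\ge2(\alpha\beta)^{1/4}/(\sqrt\alpha+\sqrt\beta)$.*
3. *If $A(t)=t^p$ with $p\ge1$, then (1.5) holds.*
4. *If $a=\frac32$ on $[0,\frac13]\cup[\frac23,1]$ and $a=0$ elsewhere, then $x_{\rm map}(\rho)>\max\{x_*,\rho x_s\}$ for all $\rho\in(0,1)$.*

*Proof.* (1) The quantity $x_*(a,I)$ is additive in $I$. So $x_{\rm map}(\rho)>x_*$ exactly when $\rho x_s(a,I)>x_*(a,I)$ for some $I$, which is (1.4). By (1.3), $x_s(a,I)$ is superadditive and at least $x_*(a,I)$, so $x_{\rm map}(1)=x_s$. The bound follows because $x_{\rm map}$ is a supremum of convex functions of $\rho$.

(2) Integrating $(\sqrt\beta-\sqrt a)(\sqrt a-\sqrt\alpha)\ge0$ over $I$ gives
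$$
(\sqrt\alpha+\sqrt\beta)\int_I\sqrt a\ \ge\ A(I)+|I|\sqrt{\alpha\beta}\ \ge\ 2(\alpha\beta)^{1/4}\sqrt{|I|A(I)}.
$$
By Cauchy–Schwarz, $x_s(a,I)\le\sqrt{2\log2}\sqrt{|I|A(I)}$, and the claim follows.

(3) The last inequality is an equality when $A$ is convex. For $I=[r,t]$, this gives
$$
\frac{x_*(a,I)}{x_s(a,I)}=\frac{2\sqrt p}{p+1}\cdot\frac{t^{(p+1)/2}-r^{(p+1)/2}}{\sqrt{(t-r)(t^p-r^p)}}.
$$
The second factor is at least $1$, because $tr^p+rt^p\ge2(rt)^{(p+1)/2}$, and it equals $1$ when $r=0$. So $\rho_c=2\sqrt p/(p+1)=x_*/x_s$. Each term in the definition of $x_{\rm map}$ is at most $\max(1,\rho/\rho_c)\,x_*(a,I)$, and the trivial partition attains the resulting bound.

(4) Put $c=\sqrt{(\log2)/3}$. Then $x_*=2c$ and $x_s=(1+\sqrt2)c$. For $0<y\le1$, use the map on $[\frac13,\frac{2+y}3]$ and greedy search elsewhere. This gives
$$
x_{\rm map}(\rho)\ge\big(2-y+\rho\sqrt{y(1+y)}\big)c.
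$$
The right-hand side exceeds $x_*$ for small $y$, and exceeds $\rho x_s$ for $y=1$. ∎
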